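# Hausdorff Dimension, Classification Error, and Sharp Generalization Rates in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Şimşekli, Sener, Deligiannidis and Erdogdu bounded the generalization error along a training trajectory by its Hausdorff dimension, and likened this quantity to the VC dimension. Their theorem is asymptotic and needs a Lipschitz loss, so it excludes the classification error. We prove finite-sample bounds for piecewise Lipschitz losses, including the 0–1 loss of deep ReLU networks, with no assumption on margins or on the data distribution. The Lipschitz condition is replaced by a small amount of randomness in the weights. We obtain a uniform bound of order $n^{-1/2}$ and a fast bound for points with small training error. For dynamics driven by stable noise with tail indices in $(1,2]$ and an arbitrary bounded, data-dependent drift, the bounds contain no mixing constant or mutual information. In this model the worst-case risk of an interpolating point of the trajectory is exactly $(\beta+o(1))\log n/n$, where $\beta$ is the Hausdorff dimension of the trajectory. No choice of drift improves this constant.

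## 1 Introduction

A neural network is trained by approximately solving

$$\min_{w\in\mathbb R^d} f(w),\qquad f(w)=\frac1n\sum_{i=1}^n f^{(i)}(w),$$

where $f^{(i)}$ is a surrogate cost attached to the $i$-th training point. A common continuous-time model for stochastic gradient methods is

$$\mathrm dW_t=-\nabla f(W_t)\,\mathrm dt+\sigma\,\mathrm d\mathrm L_t,\tag{1}$$

with $\mathrm L$ a Brownian motion or a heavy-tailed stable process. The trajectory $\mathcal W_S=\{W_t:t\in[0,1]\}$ obtained from a sample $S$ is then a fractal of dimension at most two, however large $d$ is.

Şimşekli et al. [SSDE20] turned this fact into a bound on the gap between the empirical risk $\hat{\mathcal R}$ and the population risk $\mathcal R$. Suppose that the loss is bounded by $B$ and $L$-Lipschitz, and that all trajectories have Hausdorff dimension at most $d_{\mathrm H}$. Their Theorem 1 states that, for $n$ beyond an unspecified threshold and with probability at least $1-\gamma$,

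$$\sup_{w\in\mathcal W_S}|\hat{\mathcal R}(w,S)-\mathcal R(w)|\le B\sqrt{\frac{2d_{\mathrm H}\log(nL^2)+\log(1/\gamma)}{n}}.\tag{2}$$

It assumes that the data space is countable and that the union of all trajectories is bounded and Ahlfors regular. Their Theorem 2 uses the dimension of a single trajectory, at the price of a $\psi$-mixing constant $M$.

Several refinements followed; see [LMR26] for a survey. Hodgkinson et al. [HSKM22] obtained a finite-sample rate $n^{-1/2}$ by chaining, and Tuci et al. [TBD+25] replaced the dependence term by a stability parameter. Both use a Lipschitz condition. Dupuis et al. [DDS23] treat continuous losses by measuring dimension in a pseudometric built from the loss. The bounds of [DVDS24, ADS+24] admit discontinuous losses, but then involve an empirical complexity of the set of loss vectors. They do not bound that complexity by the dimension of the trajectory or by the tail index. For (1) at one fixed time, Dupuis and Şimşekli [DS24] bound the gap averaged over the noise.

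Two questions remain. The first is whether the dimension of the trajectory controls the classification error, which is the quantity measured in the experiments of [SSDE20]. The usual covering argument fails here, because an arbitrarily small ball of weights can contain very many different classifiers. The second is whether the dimension is the true coefficient in any rate. It is not in (2): for fixed $d$ and a Lipschitz loss, chaining gives $O(n^{-1/2})$ on every bounded set.

We answer both questions affirmatively.

1. **Discontinuous losses.** After a small Gaussian translation, a set with covering numbers $O(r^{-s})$ produces on average $O(n^s)$ classification patterns on any $n$ points. From this we derive finite-sample versions of both theorems of [SSDE20] for piecewise Lipschitz losses, without the factor $\log n$, together with a fast-rate bound (Theorem 1).
2. **Data-dependent dynamics.** For Feller processes and more general dynamics, the translation and the mixing condition can be replaced by conditions on the increments and on one randomly timed iterate (Theorem 2). We verify these conditions for (1) with any bounded drift and layerwise tail indices in $(1,2]$ (Theorem 3).
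3. **Sharpness.** The Hausdorff dimension is the exact leading constant of the fast rate. This holds for data-independent sets whose Hausdorff and Minkowski dimensions agree (Theorem 4), and for the stable dynamics under every bounded drift (Theorem 5).

Randomness has been used before to control discontinuities, notably through dispersion [BDV18] and in counting the activation regions of a network in input space [HR19]. Those results depend on the ambient dimension. To our knowledge, no earlier bound controls the 0–1 loss along a continuous-time trajectory by its Euclidean fractal dimension.

## 2 Technical Background

**Stable processes.** The rotationally invariant $\alpha$-stable process satisfies $\mathbb E e^{i\langle\xi,\mathrm L_t\rangle}=e^{-t\|\xi\|^\alpha}$. The variable $\mathrm L_t$ has the law of $t^{1/\alpha}\sqrt{2V_\alpha}\,g$, where $g$ is standard Gaussian and $V_\alpha>0$ is independent of $g$, with $\mathbb Ee^{-uV_\alpha}=e^{-u^{\alpha/2}}$ [Sat99].

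**Dimensions.** Let $B_d(x,r)$ be the closed Euclidean ball, and let $N_r(V)$ be the least number of such balls that cover a bounded set $V$. The lower and upper Minkowski dimensions are the lower and upper limits of $\log N_r(V)/\log(1/r)$ as $r\to0$. Both are at least the Hausdorff dimension $\dim_{\mathrm H}V$. For an Ahlfors regular set all three equal some $s$, and $N_r(V)=O(r^{-s})$ [Mat95].

**Smooth measures and Rényi divergence.** We call a probability measure *$\tau$-smooth* if it is the law of $X+\tau g$, with $g$ standard Gaussian and independent of $X$. For $q>1$, let $D_q(P\|Q)=\frac1{q-1}\log\int(\mathrm dP/\mathrm dQ)^q\,\mathrm dQ$. Hölder's inequality gives

$$P(A)\le\big(e^{D_q(P\|Q)}Q(A)\big)^{1-1/q}.\tag{3}$$

## 3 Piecewise Lipschitz Losses and Generalization

**Mathematical setup.** The sample $S=(z_1,\dots,z_n)$ is i.i.d. from $\mu_z$ on a standard Borel space $\mathcal Z$. For a Borel loss $\ell:\mathbb R^d\times\mathcal Z\to[0,B]$, put

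$$\mathcal R(w)=\mathbb E_z\ell(w,z),\qquad \hat{\mathcal R}(w,S)=\frac1n\sum_{i=1}^n\ell(w,z_i).$$

The *interpolation risk* of a set $V$ is

$$\mathcal R_n^\star(V)=\sup\{\mathcal R(w):w\in V,\ \hat{\mathcal R}(w,S)=0\},\qquad\sup\emptyset=0.$$

All $\sigma$-algebras are completed, so that the suprema below are measurable. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

**Pieces and cells.** For each $z$, suppose that $\mathbb R^d$ is partitioned into finitely many *pieces*, with the label of the piece containing $w$ a Borel function of $(w,z)$. A *cell* of $z_1,\dots,z_m$ is a nonempty intersection of one piece of each $z_i$.

**H1.** *The function $\ell(\cdot,z)$ is $L$-Lipschitz on each piece of $z$. For all $m$, all $z_1,\dots,z_m$ and every affine subspace $E$ of dimension $j\ge1$, the intersections of the cells with $E$ have altogether at most $(Km)^j$ bounded connected components.*

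A Lipschitz loss satisfies H1 with one piece and $K=0$. For networks we use *polynomial decision trees*. Each internal node of such a tree evaluates some polynomials in $w$ and branches on their signs in $\{-,0,+\}$.

**Proposition 1.** *Suppose that, for every $z$, the pieces are the leaf sets of a tree of depth at most $\Lambda$, each node of which evaluates at most $N$ polynomials of degree at most $D$, where $D\ge2$. Then the counting condition in H1 holds with $K=\Lambda(44ND)^{\Lambda+1}$.*

All proofs are in the supplementary document.

**Example 1.** Consider a ReLU network with $\Lambda$ layers and at most $N$ units per layer, possibly with shared weights. Once the activation signs of the earlier layers are fixed, the pre-activations of layer $l$ are polynomials in $w$ of degree at most $l$. The last level of the tree compares the score of the true class with the other scores, and a tie counts as an error. So the 0–1 loss satisfies H1 with $B=1$, $L=0$ and $\log K\le C\Lambda\log(2N\Lambda)$. The weights and inputs need not be bounded.

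**A Sauer lemma for fractal sets.** A small ball can meet many cells, but a randomly placed ball rarely does.

**Proposition 2.** *Assume H1 and let $\pi$ be $\tau$-smooth. Fix $z_1,\dots,z_m$, and let $\mathsf N(x)$ be the number of cells meeting $B_d(x,r)$. Then*

$$\int\mathsf N\,\mathrm d\pi\le(d+1)\exp\Big(3\big(Kd^3mr/\tau\big)^{1/3}\Big),$$

*where the exponent is zero if $K=0$.*

Suppose that $N_r(V)\le Ar^{-s}$ at $r=\tau/(Kd^3m)$. Then $V+\tau g$ meets on average at most $e^3(d+1)A(Kd^3m/\tau)^s$ cells. The exponent of $m$, which in Sauer's lemma is the VC dimension, is here the dimension of $V$.

**Generalization bounds for arbitrary algorithms.** Fix an integer $k\ge1$ and numbers $\lambda\in(0,k]$, $\gamma\in(0,1)$ and $\tau\ge0$, with $\tau>0$ if $K>0$. Omitting any ratio with zero denominator, set

$$r_0=\min\Big\{1,\ \frac{\tau}{Kd^3},\ \frac{B}{Ld}\Big\},\qquad r_n=\frac{r_0}{(k+1)n}.$$

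**Definition 1.** A random set $V$ *generalizes with entropy $\mathcal E(\cdot)$* if each of the following holds with probability at least $1-\gamma$:

$$\sup_{w\in V}|\hat{\mathcal R}(w,S)-\mathcal R(w)|\le CB\sqrt{\frac{\mathcal E(r_0)+\log(2d/\gamma)}{n}},\tag{4}$$

$$(1-e^{-\lambda})\mathcal R(w)\le\Big(1+\frac1k\Big)\Big[\lambda\hat{\mathcal R}(w,S)+B\,\frac{\mathcal E(r_n)+C\log(2d/\gamma)}{n}\Big]\quad\text{for all }w\in V.\tag{5}$$

The scale $r_0$ in (4) does not depend on $n$. In (5), no unspecified constant multiplies the entropy. If $\mathcal E(r_n)\le(s+o(1))\log n$, we can take $\lambda=k$ large and $\gamma=1/\log n$. For every $\varepsilon>0$ this gives

$$\mathcal R_n^\star(V)\le(s+\varepsilon)B\,\frac{\log n}{n}\quad\text{with probability tending to one.}\tag{6}$$

**H2.** *For $r\in\{r_0,r_n\}$ there is a random finite set $\mathcal C_r$ whose $r$-balls cover $\mathcal W_S$, and for all measurable $A,A'$,*

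$$\mathbb P(S\in A,\ \mathcal C_r\in A')\le M\,\mathbb P(S\in A)\,\mathbb P(\mathcal C_r\in A').$$

This is the $\psi$-mixing condition of [SSDE20], at two scales and one sample size. We phrase it in terms of $S$, as in [HSKM22]. For a Lipschitz loss, the proof uses it only for events determined by the function $\hat{\mathcal R}(\cdot,S)$.

**Theorem 1.** *Assume H1 and H2, and let $g$ be a standard Gaussian vector independent of everything else. For every $n\ge1$, the set $\mathcal W_S+\tau g$ generalizes with entropy $\mathcal E(r)=\log(M|\mathcal C_r|)$.*

Under the geometric assumptions behind (2), we can cover the union of all trajectories, which is independent of $S$. Then $M=1$ and $|\mathcal C_r|\le Ar^{-d_{\mathrm H}}$, where $A$ depends only on the algorithmic randomness. The right side of (4) is at most

$$CB\sqrt{\frac{d_{\mathrm H}\log(1/r_0)+\log(2Ad/\gamma)}{n}},$$

and (6) holds with $s=d_{\mathrm H}$.

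For a Lipschitz loss we may take $\tau=0$, so Theorem 1 implies (2) for large $n$. Covering a single trajectory gives the counterpart of [SSDE20, Theorem 2]. In the Lipschitz case the rate $n^{-1/2}$ is due to [HSKM22], whose bound has no explicit $\log d$. Theorem 1 adds discontinuous losses and the sharp fast rate. When $K>0$ the translation cannot simply be dropped, as Section 4 shows.

**Generalization bounds for stochastic dynamics.** A stochastic process can supply the randomness itself. Let $(W_t)_{t\ge0}$ be càdlàg and adapted to a right-continuous filtration $(\mathcal F_t)$, with $S$ measurable with respect to $\mathcal F_0$.

**H3.** *For each $r\in(0,1]$ there is $\delta(r)\in(0,1]$ such that, for every stopping time $\zeta\le1$ and every $t\le\delta(r)$,*

$$\mathbb P\big(\|W_{\zeta+t}-W_\zeta\|<r/2\mid\mathcal F_\zeta\big)\ge1/2.$$

**H4.** *For an independent time $T$, uniform on $[0,2]$, and some $\tau$-smooth $\pi$,*

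$$D_{k+1}\big(\mathrm{Law}(S,W_T)\,\big\|\,\mu_z^{\otimes n}\otimes\pi\big)\le I.$$

**Theorem 2.** *Assume H1, H3 and H4. For every $n\ge1$, the trajectory $\mathcal W_S$ generalizes with entropy $\mathcal E(r)=(1+1/k)\log(1/\delta(r))+I$.*

**Example 2.** Given $S$, let $W$ be a Feller process whose generator has $C_c^\infty$ in its domain. Suppose that its symbol satisfies $\Psi_S(w,0)=0$ and $|\Psi_S(w,\xi)|\le A(1+\|\xi\|^\beta)$ for all $S,w,\xi$. The maximal inequality [BSW13, Section 5.1]

$$\mathbb P^w\Big(\sup_{s\le t}\|W_s-w\|>r\Big)\le c_d\,t\sup_{v}\sup_{\|\xi\|\le1/r}|\Psi_S(v,\xi)|$$

gives H3 with $\delta(r)$ a constant multiple of $r^\beta$.

Suppose also that the density of $W_t$ given $S$ is at most $A'(1+\|x\|)^{-d-a}$, with $a>0$, uniformly in $n$, $S$ and $t\le2$. Normalize this envelope and convolve it with a standard Gaussian. The result $\pi$ dominates a constant multiple of the envelope, so H4 holds with $\tau=1$ and with $I$ independent of $n$ and $k$. Hence (6) holds with $s=\beta$, however the drift, diffusion matrix and jump measure depend on the data.

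The constants in Example 2 may be large in high dimension. For (1) we can compute them. Consider

$$W_t=W_0+\int_0^tb_s\,\mathrm ds+\sigma\mathrm L_t,\qquad\|b_s\|\le G,\tag{7}$$

where $\sigma>0$ and:

- $W_0$ is $\mathcal F_0$-measurable, independent of $S$, and has a $\tau$-smooth law, as under Gaussian initialization;
- $\mathrm L$ is an $(\mathcal F_t)$-Lévy process made of independent blocks of coordinates, block $l$ being rotationally invariant $\alpha_l$-stable with $\alpha_l\in(1,2]$;
- $b$ is any progressively measurable process, for example a clipped gradient of any surrogate cost.

One tail index per layer is the noise model used in the experiments of [SSDE20]. Put $\beta=\max_l\alpha_l$ and $\alpha_*=\min_l\alpha_l$, and let $C_*$ denote constants depending only on $\alpha_*$.

**Theorem 3.** *Assume H1. For every $n\ge1$ and every $\mu_z$, the trajectory of (7) generalizes with entropy*

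$$\mathcal E(r)=\Big(1+\frac1k\Big)\beta\log\Big(1+\frac{C_*(G+\sigma d)}{r}\Big)+C_*\Big(1+\frac{kG}{\sigma}\Big)^{\alpha_*/(\alpha_*-1)}.$$

*In particular, (6) holds with $s=\beta$, uniformly over data distributions and drifts bounded by $G$.*

For the network of Example 1 and $\tau\le1$, with probability at least $1-\gamma$, the training and test errors differ at all times $t\le1$ by at most

$$C\sqrt{\frac{\beta\Lambda\log(2N\Lambda)+\beta\log\big(1+\frac{G+\sigma}{\tau}\big)+C_*\big(1+\frac G\sigma\big)^{\alpha_*/(\alpha_*-1)}+\log\frac{2d}\gamma}{n}}.$$

This needs no countability, bounded diameter, Ahlfors regularity or mixing assumption. For fixed $G$, $\sigma$, $\tau$ and depth, the width and the number of parameters enter only through logarithms. Heavier tails lower the coefficient $\beta$, but they raise the exponent in the drift term, which does not grow with $n$.

## 4 Lower Bounds

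For $z=(u,v,h)$ with $u\in\mathbb R^d$ and $v,h\in\mathbb R$, define the *slab loss*

$$\ell(w,z)=\mathbf 1\{|\langle u,w\rangle-v|\le h\}.$$

It is the 0–1 loss, on negatively labelled points, of the classifier that predicts $+1$ inside the slab. By Proposition 1 it satisfies H1 with $B=1$, $L=0$ and an absolute constant $K$. As usual in minimax statements, the distribution in the fast-rate lower bounds depends on $n$.

**Theorem 4.** *Let $V$ be a bounded random set that is independent of $S$ and does not depend on $n$. Suppose that $\dim_{\mathrm H}V>a>0$ almost surely.*

*(i) For the slab loss there are distributions $\mu_{z,n}$ such that $\mathbb P\big(\mathcal R_n^\star(V)\ge a\log n/n\big)\to1$.*

*(ii) For arbitrarily large $K$ there are a distribution and a $\{0,1\}$-valued loss, satisfying H1 with $L=0$, such that for all large $n$, with probability at least $1/2$,*

$$\sup_{w\in V}|\hat{\mathcal R}(w,S)-\mathcal R(w)|\ge\frac15\sqrt{\frac{a\log K}n}.$$

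Take a Gaussian translate of a set whose Hausdorff and upper Minkowski dimensions both equal $s>0$. Part (i) shows that the constant $s$ in (6) is exact. Part (ii) shows that the term $s\log K$ in (4) is sharp up to an absolute factor. This covers the driftless stable process for every $\alpha\in(0,2]$ and $d\ge2$, where $s=\alpha$ [BG60]. For a ball of weights, by contrast, the constant is $d$.

Rescaling $v$ and $h$ transfers the lower bound for the unit ball to a ball of radius $r_n$. That set satisfies H2 with $M=|\mathcal C_r|=1$. So Theorem 1 is false without the translation when $K>0$.

A drift that sees the data could try to steer away from bad interpolating points. Our last result shows that it cannot succeed.

**Theorem 5.** *In (7), fix $G$, $\sigma$, the blocks and the law of $W_0$. Suppose that some block of index $\beta$ has at least two coordinates. Then $\dim_{\mathrm H}\mathcal W_S=\beta$ almost surely. Moreover, for the slab loss and every $\varepsilon\in(0,\beta)$, there are distributions $\mu_{z,n}$ such that*

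$$\inf_{\|b\|\le G}\ \mathbb P\Big(\beta-\varepsilon\le\frac{n\,\mathcal R_n^\star(\mathcal W_S)}{\log n}\le\beta+\varepsilon\Big)\longrightarrow1.$$

## 5 Conclusion

With a little randomness in the weights, the dimension of a trajectory plays two roles of the VC dimension. It bounds the exponent of the growth function, and it is the coefficient of $\log n/n$ in the worst-case risk of an interpolating classifier. Two cases remain open here. We have not treated (7) with a nonzero drift and a tail index at most one. For state-dependent noise, we have no bound on $I$ that is logarithmic in $d$.

## Broader Impact

This work is theoretical and reports no experiments. Its guarantees concern continuous-time models with i.i.d. data and do not by themselves certify a deployed system.

# Supplementary Document

## S1 Additional Technical Background

We use the following known results.

**(F1)** If $s\ge j$, then $s$ polynomials of degree at most $D$ on $\mathbb R^j$ realize at most $(8eDs/j)^j$ sign vectors in $\{-,0,+\}^s$. This is Warren's bound in the form given in [GJ95].

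**(F2)** The common zero set of polynomials of degree at most $D$ on $\mathbb R^j$ has at most $D(2D-1)^{j-1}\le(2D)^j$ connected components [Mil64]. Every semialgebraic set has finitely many components [BPR06].

**(F3)** For a class $\mathcal H$ of $[0,1]$-valued functions and independent uniform signs $\epsilon_i$, put $Z=n^{-1/2}\sup_{f\in\mathcal H}|\sum_i\epsilon_if(z_i)|$. For convex nondecreasing $F$, symmetrization gives

$$\mathbb EF\Big(\sqrt n\sup_{f\in\mathcal H}\Big|\frac1n\sum_if(z_i)-\mathbb Ef\Big|\Big)\le\mathbb EF(2Z).$$

Given $S$, Dudley's bound gives $\mathbb E_\epsilon Z\le C\big(1+\int_0^1\sqrt{\log\mathcal N(u)}\,\mathrm du\big)$, where $\mathcal N$ is the empirical $L^2$ covering number [vdVW96]. The bounded differences inequality gives $\mathbb P_\epsilon(Z>\mathbb E_\epsilon Z+u)\le e^{-u^2/2}$.

**(F4)** The divergence $D_q$ satisfies the data processing inequality and is jointly lower semicontinuous under weak convergence on $\mathbb R^d$ [vEH14].

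**(F5)** For disjoint sets, the probability that each contains a point of an i.i.d. sample is at most the product of the individual probabilities [JP83].

**(F6)** An $\alpha$-stable path has finite $p$-variation on $[0,1]$ for every $p>\alpha$ [BG60]. A set carrying a probability measure $\nu$ with $\iint\|x-y\|^{-s}\,\nu(\mathrm dx)\nu(\mathrm dy)<\infty$ has Hausdorff dimension at least $s$ [Mat95].

## S2 Postponed Proofs

### S2.1 Proof of Proposition 1

We combine a standard perturbation argument [BPR06] with the layerwise count of [BMM98]. The latter is applied to only $j$ data points at a time, which keeps the depth out of the exponent of $m$.

Identify $E$ with $\mathbb R^j$ and restrict all cells and polynomials to it. Let $Y$ be a finite set containing exactly one point from each component of each cell. We bound $|Y|$.

*Step 1: compact cells in general position.* Choose $\eta,\rho>0$ such that every $y\in Y$ has $\|y\|^2<\rho$, and every polynomial $P$ of the $m$ trees has $P(y)=0$ or $|P(y)|>2\eta$.

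A cell $Q$ is defined by the sign conditions along one path in each tree. For $0\le\varepsilon<\eta$, define $Q^\varepsilon$ by replacing $P>0$, $P<0$ and $P=0$ with $P\ge\eta$, $P\le-\eta$ and $-\varepsilon\le P\le\varepsilon$ respectively, and adding $\|x\|^2\le2\rho$. These sets are compact, and they are disjoint for different cells. Also $Y\cap Q\subset Q^0\subset Q$. A decreasing intersection of compact connected sets is connected. So for small $\varepsilon>0$, the points of $Y\cap Q$ lie in distinct components of $Q^\varepsilon$, for every $Q$. Fix such an $\varepsilon$.

Now perturb the thresholds. Each polynomial at each node receives its own four thresholds, with absolute values in $(\eta,2\eta)$ in place of $\eta$ and in $(0,\varepsilon)$ in place of $\varepsilon$. The threshold $2\rho$ is moved into $(\rho,2\rho)$. The resulting sets satisfy $Y\cap Q\subset\tilde Q\subset Q^\varepsilon$. A polynomial map $\mathbb R^j\to\mathbb R^{j+1}$ has null image. Hence, for almost every choice of thresholds, no $j+1$ of the boundary equations have a common solution.

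*Step 2: charging components to equations.* In a component $O$ of $\tilde Q$, choose a point $x$ whose set $\mathcal J$ of active equations is maximal. Then $|\mathcal J|\le j$. Let $Z$ be the component through $x$ of the solution set of $\mathcal J$.

The set $Z\cap O$ is closed in $Z$. It is also open in $Z$: by maximality all other inequalities of $\tilde Q$ are strict on it, and $O$ is open in $\tilde Q$. Thus $Z\subset O$. Distinct components $O$ are disjoint, so they give distinct pairs $(\mathcal J,Z)$. By (F2), $|Y|$ is at most $(2D)^j$ times the number of possible sets $\mathcal J$.

*Step 3: counting the sets $\mathcal J$.* Choose a $j$-tuple of trees that includes all trees involved in $\mathcal J$. There are at most $m^j$ choices.

The leaves of $Q$ in these trees are those that $x$ reaches when values in $(-\eta,\eta)$ are treated as zero. Given the current nodes, the next nodes are determined by the signs of at most $2jN$ polynomials $P\pm\eta$. By (F1), at most $(16eND)^{j\Lambda}$ tuples of leaves are possible.

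Given the leaves, $\mathcal J$ is a subset of size at most $j$ of at most $2jN\Lambda+1\le3jN\Lambda$ equations. There are at most $(3eN\Lambda)^j$ such subsets. Altogether,

$$|Y|\le\big(m\cdot6e\Lambda ND\,(16eND)^\Lambda\big)^j\le(Km)^j.\qquad\blacksquare$$

### S2.2 Proof of Proposition 2

We count components on affine sections, in the spirit of Vitushkin's variations [YC04]. Using a simplex in place of a cube avoids a factor $2^d$.

It suffices to take $\pi=\mathcal N(a,\tau^2\mathrm I_d)$. Let $X\sim\pi$, and let $\Delta$ be a regular simplex with inscribed ball $B_d(0,r)$. Its circumradius is $dr$, so each of its $\binom{d+1}{j+1}$ faces of dimension $j$ has volume at most $(2dr)^j/j!$.

Charge each cell that meets $X+\Delta$ to a face $F$ of least dimension such that the cell meets $X+F$. A vertex receives at most one cell. If $j=\dim F\ge1$, a cell charged to $F$ meets $X+F$ but misses its relative boundary. Its intersection with the affine hull $E$ of $X+F$ therefore has a component contained in $X+F$, and this component is bounded. If $K=0$ this cannot happen, and we are done.

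Otherwise, condition on the component of $X$ orthogonal to $F$. This fixes $E$. Pick one point in each of the at most $(Km)^j$ bounded components in $E$. A given point lies in $X+F$ with conditional probability at most

$$\frac{\mathrm{vol}_j(F)}{(2\pi\tau^2)^{j/2}}\le\frac{(dr/\tau)^j}{j!}.$$

Using $\binom{d+1}{j+1}\le(d+1)d^j/j!$ and $j!\le d^j$ for $j\le d$, we get

$$\mathbb E\,\mathsf N(X)\le\sum_{j=0}^d\binom{d+1}{j+1}\frac{(Kmdr/\tau)^j}{j!}\le(d+1)\sum_{j\ge0}\frac{(Kd^3mr/\tau)^j}{(j!)^3}.$$

Finally, $\sum_jy^j/(j!)^3\le\big(\sum_jy^{j/3}/j!\big)^3=e^{3y^{1/3}}$. $\blacksquare$

### S2.3 Proof of Theorem 1

Put $\theta=k/(k+1)$. For a small absolute constant $c_0>0$, define

$$\varphi_0(S,w)=\frac{c_0n}{B^2}\big|\hat{\mathcal R}(w,S)-\mathcal R(w)\big|^2,\qquad\varphi_1(S,w)=\frac nB\Big[\theta(1-e^{-\lambda})\mathcal R(w)-\lambda\hat{\mathcal R}(w,S)\Big].$$

**Lemma S1.** *Assume H1 and let $\pi$ be $\tau$-smooth. Let $(\varphi,r)$ be either $(\varphi_0,r_0)$ or $(\varphi_1,r_n)$, and put $\Phi(S,x)=\sup_{w\in B_d(x,r)}\varphi(S,w)$. Then, for an absolute constant $C_0$,*

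$$\mathbb E_S\int e^{\Phi(S,x)}\,\pi(\mathrm dx)\le C_0d.$$

*Proof.* Rescale so that $B=1$.

*The case $(\varphi_0,r_0)$.* We use Dudley's random extraction argument [Dud78]. Fix $S$ and $x$. Draw $m$ points from $S$ uniformly with replacement, and let $\bar{\mathsf N}_m$ be the expected number of their cells that meet $B_d(x,r_0)$. Set

$$A=A(S,x)=1+\sum_{m\ge1}e^{-4m^{1/3}}\bar{\mathsf N}_m.$$

By Proposition 2, for every $S$,

$$\int A\,\mathrm d\pi\le1+(d+1)\sum_{m\ge1}e^{-m^{1/3}}\le Cd.$$

Let $\varrho(w,w')$ be the fraction of indices $i$ for which $w$ and $w'$ lie in different pieces of $z_i$. This is a pseudometric. Let $\varepsilon\in(0,1]$, and suppose that $J\ge2$ points of the ball have pairwise $\varrho$-distance greater than $\varepsilon^2$. Take

$$m=\lceil2\varepsilon^{-2}\log J\rceil\le4\varepsilon^{-2}\log J.$$

With probability at least $1-\binom J2e^{-m\varepsilon^2}\ge1/2$, the $m$ sampled points put all $J$ points in different cells. Hence $J/2\le\bar{\mathsf N}_m\le Ae^{4m^{1/3}}$, and so

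$$\log J\le\log(2A)+4\big(4\varepsilon^{-2}\log J\big)^{1/3}.$$

Young's inequality gives $\log J\le2\log(2A)+C/\varepsilon$. The same bound holds for the logarithm of the $\varrho$-covering number at radius $\varepsilon^2$.

The ball is also covered by at most $(1+2Lr_0/\varepsilon)^d\le e^{2/\varepsilon}$ Euclidean balls of radius $\varepsilon/L$; this step is not needed if $L=0$. Intersect the two covers. By H1, two points of the same resulting set satisfy

$$\frac1n\sum_i\big(\ell(w,z_i)-\ell(w',z_i)\big)^2\le2\varepsilon^2+4\varepsilon^2.$$

So the class $\{\ell(w,\cdot):w\in B_d(x,r_0)\}$ has $\log\mathcal N(3\varepsilon)\le2\log(2A)+C/\varepsilon$. By (F3), $\mathbb E_\epsilon Z\le C\sqrt{\log(2A)}$. For small $c_0$, the tail bound in (F3) then gives

$$\mathbb E_\epsilon e^{4c_0Z^2}\le e^{8c_0(\mathbb E_\epsilon Z)^2}\,\mathbb E_\epsilon e^{8c_0(Z-\mathbb E_\epsilon Z)_+^2}\le4A.$$

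Symmetrization yields $\mathbb E_Se^{\Phi(S,x)}\le4\,\mathbb E_SA(S,x)$. Integrating in $x$ finishes this case.

*The case $(\varphi_1,r_n)$.* We use an enlarged ghost sample, as in [Cat07]. Let $z_{ij}$, for $1\le i\le n$ and $0\le j\le k$, be i.i.d., with $z_{i0}=z_i$. Let $\bar{\mathcal R}(w)$ be the average loss over the whole array. Since $\mathbb E[\bar{\mathcal R}(w)\mid S]\ge\theta\mathcal R(w)$, Jensen's inequality and exchangeability give

$$\mathbb E_Se^{\Phi(S,x)}\le\mathbb E\sup_{w\in B_d(x,r_n)}\exp\Big(n(1-e^{-\lambda})\bar{\mathcal R}(w)-\lambda\sum_i\ell(w,z_{iJ_i})\Big),$$

where the $J_i$ are independent and uniform on $\{0,\dots,k\}$.

Fix the array, and choose a representative in the ball from each of its cells that meets the ball. Replacing $w$ by its representative changes the exponent by at most $2n(1+\lambda)Lr_n\le2$.

For numbers $v_0,\dots,v_k\in[0,1]$ with mean $\bar v$, convexity gives

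$$\mathbb Ee^{-\lambda v_{J_i}}\le1-(1-e^{-\lambda})\bar v\le e^{-(1-e^{-\lambda})\bar v}.$$

So for each representative, the exponential has mean at most one over the $J_i$. Therefore $\mathbb E_Se^{\Phi(S,x)}\le e^2\,\mathbb E\,\mathsf N(x)$, where $\mathsf N$ counts the cells of the array. Proposition 2 with $m=(k+1)n$ bounds the integral by $e^5(d+1)$. $\blacksquare$

*Proof of Theorem 1.* Take either pair $(\varphi,r)$. Let $\pi$ be the unconditional law of a uniformly chosen point of $\mathcal C_r$ plus $\tau g$. It is $\tau$-smooth. The inequality in H2 extends from rectangles to the product $\sigma$-algebra by the monotone class theorem. Hence

$$\mathbb E\Big[\frac1{|\mathcal C_r|}\sum_{x\in\mathcal C_r}e^{\Phi(S,x+\tau g)}\Big]\le M\,\mathbb E_S\int e^{\Phi}\,\mathrm d\pi\le MC_0d.$$

By Markov's inequality, with probability at least $1-\gamma$,

$$\sup_{w\in\mathcal W_S+\tau g}\varphi(S,w)\le\log(M|\mathcal C_r|)+\log(C_0d/\gamma).$$

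The two choices of $\varphi$ give (4) and (5). $\blacksquare$

### S2.4 Proof of Theorem 2

We bound a hitting probability by an occupation time, as in [Pru69], and then change measure as in [EGI19].

Take $(\varphi,r)$ and $\Phi$ from Lemma S1. For $u>0$ put

$$A_S=\{w:\varphi(S,w)>u\},\qquad\zeta=1\wedge\inf\{t\ge0:\mathrm{dist}(W_t,A_S)<r/2\}.$$

The infimum is the entrance time of an $\mathcal F_0$-measurable open set, so $\zeta$ is a stopping time. If $\mathcal W_S$ meets $A_S$, then by right-continuity the event $E=\{\mathrm{dist}(W_\zeta,A_S)\le r/2\}\in\mathcal F_\zeta$ occurs.

On $E$, the inequality $\|W_{\zeta+t}-W_\zeta\|<r/2$ implies $\Phi(S,W_{\zeta+t})>u$. Using H3, and then H4, (3) and Lemma S1, we obtain

$$\frac{\delta(r)}2\,\mathbb P(E)\le\mathbb E\int_0^2\mathbf 1\{\Phi(S,W_t)>u\}\,\mathrm dt=2\,\mathbb P\big(\Phi(S,W_T)>u\big)\le2\big(C_0d\,e^{I-u}\big)^\theta.$$

Thus $\mathbb P(E)\le\gamma$ for

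$$u=I+\log(C_0d)+\Big(1+\frac1k\Big)\log\frac4{\gamma\,\delta(r)}\le\mathcal E(r)+C\log(2d/\gamma).$$

The two choices of $\varphi$ give (4) and (5). $\blacksquare$

### S2.5 Proof of Theorem 3

The next lemma absorbs the drift into later noise increments. Shifts of this kind are familiar from privacy amplification [FMTT18], and the reduction to Gaussian noise by subordination appears in [WW14].

**Lemma S2.** *Let $W$ satisfy (7), let $\zeta$ be a bounded stopping time, and let $t\in(0,2]$ and $q\ge2$. Let $P$ be the conditional law of $W_{\zeta+t}-W_\zeta$ given $\mathcal F_\zeta$, and let $Q$ be the law of $\sigma\mathrm L_t$. Almost surely,*

$$\max\{D_q(P\|Q),\,D_q(Q\|P)\}\le C_*(1+qG/\sigma)^{\alpha_*/(\alpha_*-1)}.$$

*Proof.* *Step 1: inverse moments.* For $j\ge1$,

$$\mathbb EV_\alpha^{-j}=\frac1{\Gamma(j)}\int_0^\infty u^{j-1}e^{-u^{\alpha/2}}\,\mathrm du=\frac{\Gamma(1+2j/\alpha)}{j!}.$$

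This decreases in $\alpha\in(0,2]$. Hence, for $y\ge0$,

$$\log\mathbb Ee^{y/V_{\alpha_l}}\le\psi(y):=\log\mathbb Ee^{y/V_{\alpha_*}}.$$

Put $\kappa=\alpha_*/(2\alpha_*-2)$. Stirling's formula gives $\Gamma(1+2j/\alpha_*)\le C_*^j(j!)^{2/\alpha_*}$. Using also $x^j/j!\le e^x$, we get

$$e^{\psi(y)}\le\sum_{j\ge0}2^{-j}\Big(\frac{(2C_*y)^{\kappa j}}{j!}\Big)^{1/\kappa}\le2\exp\big((2C_*y)^\kappa/\kappa\big).\tag{S1}$$

The function $\psi$ is increasing and convex with $\psi(0)=0$, so it is superadditive on $[0,\infty)$.

*Step 2: delaying the drift.* By the strong Markov property of $\mathrm L$, we may take $\zeta=0$ and work conditionally on $\mathcal F_0$. For $i\ge0$ put $t_i=t(1-2^{-i})$ and $\Delta_i=t_{i+1}-t_i\le2^{-i}$. Let

$$\xi_i=\sigma(\mathrm L_{t_{i+1}}-\mathrm L_{t_i}),\qquad a_0=0,\qquad a_i=\int_{t_{i-1}}^{t_i}b_s\,\mathrm ds\quad(i\ge1).$$

The vector $a_i$ is $\mathcal F_{t_i}$-measurable and $\|a_i\|\le2G\Delta_i$. The vector $\xi_i$ is independent of $\mathcal F_{t_i}$ and has a positive density $p_i$. Define

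$$Y_m=\sum_{i\le m}(\xi_i+a_i),\qquad Z_m=\prod_{i\le m}\frac{p_i(\xi_i+a_i)}{p_i(\xi_i)}.$$

Then $Y_m\to W_t-W_0$ almost surely. Successive conditioning shows that, under the probability measure $Z_m\,\mathrm d\mathbb P$, the vectors $\xi_i+a_i$, $i\le m$, are independent with densities $p_i$. Under that measure $Y_m$ has the law of $\sigma\mathrm L_{t_{m+1}}$, which converges weakly to $Q$. By (F4), it suffices to bound $\log\mathbb EZ_m^s$ for $s\in\{q,1-q\}$, uniformly in $m$.

*Step 3: the cost of the shifts.* For both values of $s$ we have $s(s-1)\le q^2$, and $(x,y)\mapsto x^sy^{1-s}$ is jointly convex. If $p$ is the density of $\mathcal N(0,v\mathrm I)$, then

$$\int p(x+a)^sp(x)^{1-s}\,\mathrm dx=e^{s(s-1)\|a\|^2/(2v)}.$$

Block $l$ of $\xi_i$ is a mixture of such Gaussians, with $v=2\sigma^2\Delta_i^{2/\alpha_l}V_{\alpha_l}$. Write $a_i^{(l)}$ for block $l$ of $a_i$. Jensen's inequality, independence of the blocks and superadditivity give

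$$\log\mathbb E\Big[\Big(\frac{p_i(\xi_i+a_i)}{p_i(\xi_i)}\Big)^s\,\Big|\,\mathcal F_{t_i}\Big]\le\sum_l\psi\Big(\frac{q^2\|a_i^{(l)}\|^2}{4\sigma^2\Delta_i^{2/\alpha_*}}\Big)\le\psi\Big(\frac{q^2G^2}{\sigma^2}\Delta_i^{2-2/\alpha_*}\Big).$$

Since $\alpha_*>1$, we have $\sum_i\Delta_i^{2-2/\alpha_*}\le C_*$. Superadditivity once more gives $\log\mathbb EZ_m^s\le\psi(C_*q^2G^2/\sigma^2)$, and (S1) completes the proof. $\blacksquare$

*Proof of Theorem 3.* Let $\pi$ be the law of $W_0+\sigma\mathrm L_T$, which is $\tau$-smooth. Apply Lemma S2 with $\zeta=0$ and $q=k+1$. Averaging over $\mathcal F_0$ and $T$ and using data processing, we obtain H4 with $I=C_*(1+kG/\sigma)^{\alpha_*/(\alpha_*-1)}$.

Each coordinate of $\mathrm L_1$ has absolute mean $\frac2\pi\Gamma(1-1/\alpha_l)\le C_*$. So for $t\le1$,

$$\mathbb E\big[\|W_{\zeta+t}-W_\zeta\|\mid\mathcal F_\zeta\big]\le(G+C_*\sigma d)\,t^{1/\beta}.$$

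Markov's inequality gives H3 with $\delta(r)=\big(1+4(G+C_*\sigma d)/r\big)^{-\beta}$. Theorem 2 now gives the stated entropy.

For fixed $k$ we have $\mathcal E(r_n)=(1+1/k)\beta\log n+O(1)$. Taking $\lambda=k$ large and $\gamma=1/\log n$ in (5) proves (6). $\blacksquare$

### S2.6 Proof of Theorem 4

*(i)* Set

$$R=\log n,\qquad p=\frac{a\log n}n,\qquad h=2Rp.\tag{S2}$$

Under $\mu_{z,n}$, let $u$ be uniform on the unit sphere and let $v$ be independent and uniform on $[-2R,2R]$. For large $n$, every $w\in B_d(0,R)$ has $\mathcal R(w)=p$.

Let $\rho=(\log n)^4/n$. If $\|w-w'\|\ge\rho$, the probability that one slab contains both points is at most

$$p\,\mathbb P\big(|\langle u,w-w'\rangle|\le2h\big)\le C_d\,ph/\rho=:p',$$

where $C_d$ depends only on $d$. Note that $np'\to0$.

Condition on $V$ and choose $a'\in(a,\dim_{\mathrm H}V)$. For all large $n$, the set $V$ lies in $B_d(0,R)$ and contains $J\ge\rho^{-a'}$ points at mutual distance at least $\rho$. Let $Y$ count those with zero empirical risk. Then $\mathbb EY=J(1-p)^n\to\infty$, and

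$$\mathbb EY^2\le\mathbb EY+J^2(1-2p+p')^n\le\mathbb EY+e^{2np'}(\mathbb EY)^2.$$

So $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\to1$. Dominated convergence removes the conditioning.

*(ii)* For an integer $J$, partition $\mathbb R^d$ by the signs of $w_i-j/J$, for $i\le d$ and integers $|j|\le J^2$. Let $z$ consist of independent fair bits, one for each piece, and let $\ell(w,z)$ be the bit of the piece containing $w$. By Proposition 1, H1 holds with $K=J^5$ when $J$ is large.

With probability tending to one as $J\to\infty$, the set $V$ lies in $[-J,J]^d$ and meets at least $J^a$ pieces. For fixed $J$, the values of $\sqrt n(\hat{\mathcal R}-\mathcal R)$ on the pieces converge jointly to independent $\mathcal N(0,1/4)$ variables. The maximum of at least $J^a$ such variables exceeds $\frac12\sqrt{a\log J}\ge\frac15\sqrt{a\log K}$ with probability tending to one as $J\to\infty$. $\blacksquare$

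### S2.7 Proof of Theorem 5

In this proof constants may depend on $G$, $\sigma$, the tail indices and the exponents chosen below, but not on $n$ or the drift.

Suppose that coordinates 1 and 2 belong to a block of index $\beta$. Let $X_t$ and $\xi_t$ be the projections of $W_t$ and $\sigma\mathrm L_t$ on these coordinates. The density of $\xi_t$ has the form $t^{-2/\beta}p_1(t^{-1/\beta}x)$, where $p_1$ is bounded, continuous and positive.

Fix $\theta\in[1/2,1)$. By Lemma S2 with $q=1/(1-\theta)$ and by (3), for every bounded stopping time $\zeta$, every $t\in(0,2]$ and every $\mathcal F_\zeta$-measurable disc $A$,

$$c\,Q_t(A)^{1/\theta}\le\mathbb P(X_{\zeta+t}-X_\zeta\in A\mid\mathcal F_\zeta)\le C\,Q_t(A)^\theta,\qquad Q_t=\mathrm{Law}(\xi_t).\tag{S3}$$

*The dimension.* By (F6), $W$ has finite $p$-variation for every $p>\beta$. An $r$-separated subset of $\mathcal W_S$ therefore has $O(r^{-p})$ points, so $\dim_{\mathrm H}\mathcal W_S\le\beta$.

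Conversely, let $0<s<\beta$ and choose $\theta$ with $2\theta>s$. By (S3),

$$\mathbb P\big(\|X_t-X_{t'}\|\le y\,|t-t'|^{1/\beta}\big)\le Cy^{2\theta}.$$

Hence $\mathbb E\|W_t-W_{t'}\|^{-s}\le C|t-t'|^{-s/\beta}$, which is integrable over $[0,1]^2$. Applying (F6) to the occupation measure gives $\dim_{\mathrm H}\mathcal W_S\ge s$.

The upper bound on $\mathcal R_n^\star$ is Theorem 3. It remains to prove the lower bound.

*Step 1: bad interpolating points are spread everywhere.* Put $a=\beta-\varepsilon$, fix $a'\in(a,\beta)$, and take $R,p,h$ from (S2). Under $\mu_{z,n}$, let $u$ be uniform on $\{e_1,e_2\}$ and let $v$ be independent and uniform on $[-2R,2R]$. Set

$$\rho=1/n,\qquad\eta=n^{a'/2-1}.$$

Call $x\in[-R-1,R+1]$ *$i$-free* if no sample point has $u=e_i$ and $|v-x|\le h+\rho$. This has probability

$$\Big(1-\frac p2-\frac\rho{4R}\Big)^n=n^{-a/2+o(1)}.$$

An interval of length $\eta$ contains $n^{a'/2-o(1)}$ points spaced more than $2(h+\rho)$ apart. By (F5), the probability that none of them is $i$-free is at most $\exp(-n^{(a'-a)/2-o(1)})$.

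Take a union bound over $i\in\{1,2\}$ and over $O(R/\eta)$ intervals covering $[-R,R]$. We obtain an event $\mathcal G\in\mathcal F_0$ with $\mathbb P(\mathcal G)\to1$ on which every point of $[-R,R]^2$ is within $2\eta$ of a point $(x_1,x_2)$ with each $x_i$ being $i$-free. Call the open disc of radius $\rho$ around such a point *bad*. Whenever $X_t$ lies in a bad disc, $\hat{\mathcal R}(W_t,S)=0$ and $\mathcal R(W_t)=p$.

*Step 2: the probability of hitting one disc.* Consider a time window $[s,s+\eta^\beta]\subset[0,1]$. On the event $\mathcal G\cap\{X_s\in[-R,R]^2\}$, choose an $\mathcal F_s$-measurable bad disc whose centre is within $2\eta$ of $X_s$. Let $H$ be the time that $X$ spends in this disc during the window. The lower bound in (S3), for $t\in[\eta^\beta/2,\eta^\beta]$, gives

$$\mathbb E[H\mid\mathcal F_s]\ge c\,\eta^\beta(\rho/\eta)^{2/\theta}.$$

Let $\zeta$ be the first entrance time into the disc from time $s$ on, capped at $s+\eta^\beta$. Then $H=0$ unless $\zeta<s+\eta^\beta$. The upper bound in (S3), together with $\min\{1,y^{2\theta}\}\le y^{\beta\theta}$, gives

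$$\mathbb E[H\mid\mathcal F_\zeta]\le C\int_0^{\eta^\beta}\big(\rho t^{-1/\beta}\big)^{\beta\theta}\,\mathrm dt\le C\,\eta^\beta(\rho/\eta)^{\beta\theta}.$$

Comparing the two estimates, we find

$$\mathbb P(\zeta<s+\eta^\beta\mid\mathcal F_s)\ge q_n:=c\,(\rho/\eta)^{2/\theta-\beta\theta}.$$

*Step 3: repeating over windows.* The interval $[0,1]$ contains $J_n=\lfloor\eta^{-\beta}\rfloor$ consecutive windows. Since $\rho/\eta=n^{-a'/2}$, the product $J_nq_n$ is of order $n$ raised to the power

$$\beta\Big(1-\frac{a'}2\Big)-\frac{a'}2\Big(\frac2\theta-\beta\theta\Big).$$

This exponent tends to $\beta-a'>0$ as $\theta\to1$. Fix $\theta$ for which it is positive. Conditioning successively at the start of each window gives

$$\mathbb P\big(\mathcal R_n^\star(\mathcal W_S)<p\big)\le\mathbb P(\mathcal G^c)+\mathbb P\Big(\|W_0\|+G+\sigma\sup_{t\le1}\|\mathrm L_t\|>R\Big)+(1-q_n)^{J_n}.$$

The right side does not depend on the drift and tends to zero. $\blacksquare$
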